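\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\epsilon}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\cU}{\mathcal U}
\newcommand{\lin}{N^{\mathrm{lin}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Random initialization, minimax matching, and\\ the cost of forgetting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the neural tangent kernel (NTK) scaling, a shallow ReLU network starts at a rough random function, which it must cancel before it can fit a smooth target accurately. This paper determines how far the weights must move to do so. When each of $m$ nodes may move $D/\sqrt m$, the best error, relative to the output scale, has order $D^{-3/(d-2)}$ in input dimension $d\ge3$. When $d=2$ it is $\exp(-\Theta(D^{4/3}))$, which is the Leighton--Shor law of minimax matching. These rates hold at finite width, both for the network and for its linearization. Exact cancellation separates the two. The linearization needs movement about $\sqrt{2\ln m}$, whereas the movement needed by the network has order $m^{-1/2}$ when $d=1$, order $m^{-1/2}(\ln m)^{3/4}$ when $d=2$, and otherwise order $m^{-1/d}(\ln m)^{1/d+1/(d+2)}(\ln\ln m)^{-1/d}$. The last rate exceeds the classical matching rate because of an arithmetic obstruction.
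\end{abstract}

\section{Main results and overview}

Draw standard Gaussian weights $w_1,\dots,w_m\in\R^{d+1}$ and uniform signs $s_1,\dots,s_m$, all independent. After the weights are moved to $\tau=(\tau_j)_{j=1}^m$, the shallow ReLU network and its linearization are
\[
N_\tau:=\frac{\eps}{\sqrt m}\sum_{j=1}^m s_j\sigma_{\tau_j},
\qquad
\lin_\tau:=\frac{\eps}{\sqrt m}\sum_{j=1}^m s_j\ip{\tau_j}{\Phi_{w_j}}.
\]
Here $\sigma(z)=\max\{0,z\}$, $\tilde x=(x,1)$, $\sigma_w(x)=\sigma(\ip w{\tilde x})$, and $\Phi_w(x)=\tilde x\,\sigma'(\ip w{\tilde x})$. Before any movement, both equal the same random function $N_0$.

Ji, Telgarsky, and Xian \cite{jtx} study targets $f=\E_w\ip{\cT(w)}{\Phi_w}$ given by a \emph{transport mapping} $\cT$ with $B:=\sup_w\|\cT(w)\|<\infty$. Moving each node by at most $B/(\eps\sqrt m)$, they obtain error $\widetilde O(\eps+B/\sqrt m)$. The term $\eps$ does not decay with the width: it is $N_0$, which their construction leaves in place. The usual remedies alter the initialization, either by shrinking $\eps$ or by duplicating every node with the opposite sign. The question here is whether the network can remove this term itself. \emph{How far must the nodes move to cancel the initial function?}

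\paragraph{Contributions.} This work answers the question up to constants, in each fixed dimension.
\begin{description}
\item[Approximate cancellation (cf.\ Theorem \ref{thm:approx}).] The tradeoff between movement and error is determined for targets with bounded transports. In particular, for $d\ge2$ and fixed $\eps$, movement $O(1/\sqrt m)$ leaves an error which no width removes, even for the target $0$.
\item[Exact cancellation (cf.\ Theorem \ref{thm:exact}).] The distance from initialization to the parameters computing the zero function is determined. It vanishes with $m$ for the network and diverges for the linearization.
\item[Sampling from a transport (cf.\ Lemma \ref{lem:sample}).] Along the way, the sampling error $B/\sqrt m$ is improved to $Bm^{-1/2-1/(2d)}$, at the cost of a constant factor in the movement.
\end{description}

The rest of this introduction states the theorems and discusses earlier work. Section \ref{sec:noise} bounds the initial function, Sections \ref{sec:upper} and \ref{sec:lower} give the two halves of Theorem \ref{thm:approx}, Section \ref{sec:exact} treats exact cancellation, and Section \ref{sec:open} lists open problems. The body explains each step, and the appendices contain the deferred proofs.

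\subsection{Notation, intuition, and main results}

Let $P$ be uniform on the unit ball of $\R^d$, and let $\|\cdot\|_P$ be the norm of $L_2(P)$. Call $\tau$ \emph{admissible} if $\max_j\|\tau_j-w_j\|\le D/\sqrt m$, and define
\[
\cE(D):=\min\{\|N_\tau-f\|_P:\tau\text{ admissible}\}.
\]
Write $w_j=t_j\theta_j$, where $t_j=\|w_j\|$ and $\theta_j$ lies on the unit sphere $S\subset\R^{d+1}$. A failure probability $\eta\in(0,1)$ is fixed throughout. Positive constants $c,C$ depend only on $(d,\eta)$ and may change between occurrences, and $m\ge C$.

By homogeneity, $N_0$ is determined by the signed measure $\sum_js_jt_j\delta_{\theta_j}$. Divide $S$ into about $K^d$ cells of diameter $1/K$. A cell has about $n=m/K^d$ nodes and an imbalance of about $\sqrt n$. If all its nodes share the work of pushing this imbalance into a neighboring cell, each moves $1/(K\sqrt n)=K^{d/2-1}/\sqrt m$. The fluctuations below scale $1/K$ remain, and they contribute error $\eps K^{-3/2}$. This predicts the first rate below. When $d=2$, all scales cost the same, and the difficulty is to see how they combine.

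\begin{theorem}\label{thm:approx}
Let $f=\E_w\ip{\cT(w)}{\Phi_w}$ with $\sup_w\|\cT(w)\|\le B$, and let $D\ge C(1+B/\eps)$. The following hold with probability at least $1-\eta$.
\begin{enumerate}
\item If $d\ge3$ and $D\le cm^{1/2-1/d}$, then
\[
c\,\eps D^{-3/(d-2)}\le\cE(D)\le C\eps D^{-3/(d-2)}.
\]
The lower bound persists under the weaker constraint $\sum_j\|\tau_j-w_j\|^2\le D^2$.
\item If $d=2$ and $D\le c(\ln m)^{3/4}$, then
\[
\eps\exp(-CD^{4/3})\le\cE(D)\le\eps\exp(-cD^{4/3}).
\]
\end{enumerate}
The same statements hold with $\lin_\tau$ in place of $N_\tau$.
\end{theorem}

The lower bounds concern all admissible weights, so they apply to every training algorithm. The upper limits on $D$ are nearly necessary, since shortly beyond them the network can cancel $N_0$ completely. Define
\[
\rho_0:=\min\Big\{\max_j\|\tau_j-w_j\|:\ \|N_\tau\|_P=0\Big\}.
\]

\begin{theorem}\label{thm:exact}
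With probability at least $1-\eta$, it holds that $c\,r_d\le\rho_0\le Cr_d$, where
\[
r_1:=\frac1{\sqrt m},\qquad
r_2:=\frac{(\ln m)^{3/4}}{\sqrt m},\qquad
r_d:=\frac{(\ln m)^{\frac1d+\frac1{d+2}}}{(m\ln\ln m)^{1/d}}\quad(d\ge3).
\]
The corresponding quantity for $\lin_\tau$ is $(1+o(1))\sqrt{2\ln m}$ in probability.
\end{theorem}

All proofs take $\eps=1$, replacing $(f,B)$ by $(f/\eps,B/\eps)$. An event is called \emph{likely} if its failure probability can be made any prescribed fraction of $\eta$ by adjusting the constants. Each proof intersects a bounded number of likely events.

\subsection{Related work}

\paragraph{The initial function in the NTK literature.}
The NTK is due to Jacot, Gabriel, and Hongler \cite{jgh}. Symmetrized initializations which force $N_0=0$ appear in \cite{cob,zxlm}, and the second of these identifies the error caused by a nonzero $N_0$. The closest prior result is by Chen, Li, and Lin \cite{cll}. They show that the infinite width limit of $N_0$ belongs to the interpolation space of order $s$ between $L_2$ and the NTK's Hilbert space exactly when $s<3/(d+1)$, and they deduce generalization lower bounds. Since $s/(1-s)=3/(d-2)$ at the threshold, their result already predicts the exponent for $d\ge3$, for the infinite width linear model in Hilbert norm. It does not address finite width, the nonlinear network with growing $D$, constraints on individual nodes, the rate at $d=2$, or exact cancellation. Forgetting as a property of training dynamics is studied in \cite{das}.

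\paragraph{Matching literature.}
Two samples of $m$ uniform points in $[0,1]^d$ have an optimal longest matching edge of order $m^{-1/2}(\ln m)^{3/4}$ when $d=2$ \cite{ls}, and $(\ln m/m)^{1/d}$ when $d\ge3$ \cite{sy}. The planar upper bound here uses the Gaussian form of the first result, which Ding and Wirth \cite{dw} derive from Talagrand's treatment; see \cite{opw} for refinements. The planar lower bound borrows the recursive bending of a curve from \cite{ls,dw}, and the use of disjoint test regions from \cite{dw}. It needs a further idea, because inputs in a ball supply only a restricted family of test functions. This restriction is familiar from limited angle tomography \cite{quinto}; the link between ReLU networks and the Radon transform is developed in \cite{owss}.

\paragraph{Sampling and subset sums.}
The gain of $m^{-1/(2d)}$ over Monte Carlo sampling goes back, for networks with freely chosen nodes, to Makovoz \cite{makovoz}; see also \cite{bach}. Here the nodes are tied to their initial positions, and the gain comes from dependent rounding \cite{srinivasan}. The exponential accuracy of random subset sums is due to Lueker \cite{lueker}, and was applied to pruning in \cite{pensia}. The version needed here reuses one pool many times, and rests on the expansion of random Cayley graphs \cite{ar}.

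\section{The initial function as a noise}\label{sec:noise}

The analysis of approximate cancellation is by duality. For $g\in L_2(P)$, set $u_g(w):=\ip g{\sigma_w}_P$, so that $\nabla u_g(w)=\ip g{\Phi_w}_P$. For positively homogeneous $u$, define
\[
W(u):=\frac1{\sqrt m}\sum_js_ju(w_j),\qquad V(u):=\E_w\|\nabla u(w)\|.
\]
Then
\begin{equation}\label{eq:dual}
\ip g{N_0}_P=W(u_g),\qquad|\ip gf_P|\le B\,V(u_g).
\end{equation}
Admissible movements change $\ip g{N_\tau}_P$ by roughly $D\,V(u_g)$, so the problem is to compare $W$ with $V$.

A weight $(w',b)\in\R^d\times\R$ is \emph{dead} if $b\le-\|w'\|$; its node vanishes on the unit ball. Put $\beta:=(d+3)/2$. Let $\cU$ consist of the positively homogeneous functions which vanish on dead weights and whose restrictions to $S$ lie in the Sobolev space $H^\beta\subset C^1$. By Lemma \ref{lem:reg}, $u_g\in\cU$ and $\|u_g\|_{H^\beta}\le C\|g\|_P$.

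\begin{lemma}\label{lem:noise}
Fix $K$ in the indicated range, an integer if $d=2$. It is likely that all $u\in\cU$ satisfy
\[
|W(u)|\le
\begin{cases}
CK^{d/2-1}V(u)+CK^{-3/2}\|u\|_{H^\beta}&\text{if }d\ge3,\ 1\le K\le m^{1/d},\\
C(\ln K)^{3/4}V(u)+CK^{-1}\|u\|_{H^\beta}&\text{if }d=2,\ 2\le K\le m^{1/4}.
\end{cases}
\]
\end{lemma}

The two cases use different tools, and both tools are needed again later. The first truncates the noise at each frequency and charges its rare peaks to the Sobolev norm, which avoids logarithmic losses.

\begin{lemma}\label{lem:multi}
Let $r\in\{0,1\}$ satisfy $r<d/2$, let $\gamma\in\{\beta-1,\beta\}$, and let $1\le K\le m^{1/d}$. Suppose either $a_j=1$ for all $j$, or $a_j=t_j$ for all $j$. Then, for functions $v$ on $S$,
\[
\E\sup_{\|v\|_{H^\gamma}\le1}\Big[\frac1{\sqrt m}\Big|\sum_js_ja_jv(\theta_j)\Big|-CK^{d/2-r}\|v\|_{W^{r,1}}\Big]\le CK^{d/2-\gamma}.
\]
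\end{lemma}

The second routes imbalances between cells. Parameterize $S$ by $\theta(z)=(2z,1-\|z\|^2)/(1+\|z\|^2)$. Directions with $\|z\|\ge1+\sqrt2$ are dead, and can absorb any imbalance. Divide $[-3,3]^d$ into $K^d$ equal \emph{inner cells}, extend this grid to $\R^d$, and let $\mu_Q$ be the sum of $s_jt_j$ over nodes with $\theta_j\in\theta(Q)$.

\begin{lemma}\label{lem:flow}
Suppose $K\ge2$ and $n:=m/K^d\ge C\ln m$. It is likely that there is an antisymmetric function $J$ on pairs of adjacent cells such that $\sum_{Q'\sim Q}J(Q,Q')=\mu_Q$ for every inner cell $Q$, and $|J|\le C\lambda\sqrt n$. Here $\lambda$ equals $\sqrt K$, $(\ln K)^{3/4}$, and $\sqrt{\ln K}$ for $d=1$, $d=2$, and $d\ge3$, respectively.
\end{lemma}

\section{Upper bounds via sampling and rounding}\label{sec:upper}

This section converts comparisons between $W$ and $V$ into weights.

\begin{lemma}\label{lem:sample}
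Let $d\ge2$ and $\rho:=D/\sqrt m\le1$. It is likely that for every $F\in L_2(P)$, some admissible $\tau$ satisfies
\[
\|N_\tau-N_0-F\|_P\le\sup_{\|g\|_P\le1}\big[\ip gF_P-cD\,V(u_g)\big]+CD(m^{-1/d}+\rho)^{(d+1)/2}.
\]
The same holds for $\lin_\tau$.
\end{lemma}

For $F=f$ and $D=B/c$ the supremum vanishes, which gives the rate $Bm^{-1/2-1/(2d)}$ whenever $\rho=O(m^{-1/d})$.

The proof does not linearize the network. Each node is offered one small rotation, which it may accept or decline. Allowing fractional decisions gives a convex problem, whose dual is controlled by Lemma \ref{lem:multi}. The decisions are then rounded two at a time, always using nearby nodes so that their errors nearly cancel.

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:approx}]
Apply Lemma \ref{lem:sample} to $F=f-N_0$, and bound $\ip gF_P$ by \eqref{eq:dual} and Lemma \ref{lem:noise}. Let $c_1$ be a small constant.

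If $d\ge3$, take $K=(c_1D)^{2/(d-2)}$. The coefficient of $V(u_g)$ is then negative, so the supremum is at most $CK^{-3/2}\le CD^{-3/(d-2)}$. Since $D\le m^{1/2-1/d}$, the other term is at most $CDm^{-(d+1)/(2d)}\le CD^{-3/(d-2)}$.

If $d=2$, take $K=\lceil\exp(c_1D^{4/3})\rceil\le m^{1/4}$. The supremum is at most $C/K$, and the other term is at most $CD^{5/2}m^{-3/4}\le1/K$.
\end{proof}

\section{Lower bounds via test functions}\label{sec:lower}

A lower bound requires a function $g$ with $W(u_g)$ much larger than $D\,V(u_g)$. When $d\ge3$, a single scale suffices: the test function is built from a high order finite difference of $N_0$ with step $h$.

\begin{lemma}\label{lem:high}
Let $m^{-1/d}\le h\le c$. It is likely that every $\tau$ with $\sum_j\|\tau_j-w_j\|^2\le D^2$ satisfies
\[
\|N_\tau-f\|_P\ge ch^{3/2}-C(D+B)h^{(d+1)/2}.
\]
The same holds for $\lin_\tau$.
\end{lemma}

When $d=2$, many scales must be combined.

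\begin{lemma}\label{lem:plane}
Let $d=2$, and let $n$ be an integer with $C\le n\le c\ln m$. It is likely that some $g$ satisfies
\[
\|g\|_P\le e^{Cn},\qquad V(u_g)\le C,\qquad W(u_g)\ge cn^{3/4}.
\]
\end{lemma}

The classical test function is the indicator of the region under a curve. At each of $n$ scales, the curve bends by an angle $\alpha$ wherever the noise is favorable. Each scale gains $\sqrt\alpha$ and adds length $\alpha^2$, so $\alpha\approx n^{-1/2}$ gives total gain $n^{3/4}$.

This indicator is not of the form $u_g$. Inputs in the disc produce, up to smooth terms, only frequencies in a double cone, and a bend has a part of order $\alpha$ outside that cone. Summed over scales, this bound is far too large. The remedy is to \emph{split} the curve into two copies of half the weight, bent in opposite directions. The gain remains of order $\sqrt\alpha$. The first order terms outside the cone cancel, leaving an affordable $\alpha^2$ per scale.

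\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:approx}]
For $d\ge3$, use Lemma \ref{lem:high} with $h=(c_1/D)^{2/(d-2)}$ and $c_1$ small.

Now let $d=2$. Each coordinate of $\nabla u_g(w)$ is a linear functional of $g$ with norm at most $1$. By symmetrization, contraction, and Markov's inequality, it is likely that
\[
\frac1m\sum_j\|\nabla u_g(w_j)\|\le CV(u_g)+C\|g\|_P/\sqrt m\quad\text{for all }g.
\]
It is also likely that $\frac1m\sum_jt_j^{-1/2}\le C$. Lemma \ref{lem:reg}(3) then gives, for all $g$ and all admissible $\tau$,
\[
|\ip g{N_\tau-N_0}_P|\le CD\Big(V(u_g)+\|g\|_P\sqrt{D/\sqrt m}\Big),
\]
and likewise for $\lin_\tau$. Take $g$ from Lemma \ref{lem:plane} with $n=\lceil C_1D^{4/3}\rceil$ and $C_1$ large. The upper limit on $D$ ensures $\|g\|_P\le m^{-1/5}$. Therefore $\ip g{N_\tau-f}_P\ge cn^{3/4}-CD\ge1$, and $\|N_\tau-f\|_P\ge e^{-Cn}$.
\end{proof}

\section{Exact cancellation via subset sums}\label{sec:exact}

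The network vanishes if the signed norms $s_j\|\tau_j\|$ sum to zero along every ray which is not dead. Directions must therefore be matched, and in addition norms must be balanced to within the tiny movement allowed.

Nodes with large norms make the balancing expensive, because they can barely turn. Put $L:=\ln m$. For $d\ge3$, some cell contains about $k=L^{d/(d+2)}$ nodes of norm $L^{1/(d+2)}$, no two of which can reach a common line. Each imposes its own equation, to a precision of order $L$ bits. The $n$ nodes within reach can be assigned to these equations in $(k+1)^n$ ways, which forces $n\ln k\gtrsim kL$. Accordingly $r_d=(n_d/m)^{1/d}$, where
\[
n_1:=\sqrt m,\qquad n_2:=L^{3/2},\qquad n_d:=L^{1+d/(d+2)}/\ln L\quad(d\ge3).
\]

\begin{lemma}\label{lem:obstruct}
If $d\ge3$, it is likely that $\rho_0\ge cr_d$.
\end{lemma}

At $d=2$, the same count gives $L^{3/2}/\ln L$, just short of the Leighton--Shor term $n_2$. To match the lower bound for $d\ge3$, each equation must consume only $L/\ln L$ nodes. This is too few for a private pool, so all equations in a cell share one.

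\begin{lemma}\label{lem:subset}
Let $L^{5/4}\le q\le m$, and draw $2q$ independent values uniformly from $[-1,1]$. With probability at least $1-m^{-2}$, the following holds. After any $q/50$ or fewer values are deleted, every $y\in[-q/200,q/200]$ is within $m^{-2}$ of the sum of a set of at most $2|y|+CL/\ln L$ remaining values.
\end{lemma}

These subset sums balance the rays within each cell, and also carry the flow of Lemma \ref{lem:flow} between cells.

\begin{lemma}\label{lem:erase}
For every $d\ge1$, it is likely that $\rho_0\le Cr_d$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Lemma \ref{lem:erase} is the upper bound. The lower bound is Lemma \ref{lem:obstruct} for $d\ge3$, and Theorem \ref{thm:approx} with $f=0$ for $d=2$. For $d=1$, the central limit theorem makes $|\int N_0\,dP|\ge c$ likely, while $|N_\tau-N_0|\le\sqrt{2m}\max_j\|\tau_j-w_j\|$ on the ball.

For the linearization, the hyperplanes $\ip{w_j}{\tilde x}=0$ are almost surely distinct. Across hyperplane $j$, the affine pieces of $\lin_\tau$ differ by $\pm\ip{\tau_j}{\tilde x}/\sqrt m$. Hence $\|\lin_\tau\|_P=0$ forces $\tau_j=0$ whenever this hyperplane meets the open ball, and conversely $\tau=0$ suffices. Meeting the ball has constant probability and is independent of $t_j$. The largest norm, among these nodes or among all nodes, is thus $(1+o(1))\sqrt{2\ln m}$.
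\end{proof}

\section{Open problems}\label{sec:open}

For $d\ge3$ and $f=0$, the relative error is of order $m^{-3/(2d)}$ at movement $cm^{-1/d}$, and is zero at movement $Cr_d$. How does it decay across this polylogarithmic window?

The constants here depend on $d$, and the proofs say nothing useful when $m$ is polynomial in $d$. What is the cost of forgetting in that regime, and what is it for deeper networks?

Lastly, the upper bounds are existence statements. Does gradient descent attain the optimal maximum movement? The case $d=2$ is a natural test, since the exponent $3/4$ comes from the maximum norm, while gradient descent follows the Euclidean one.

\appendix

\section{Technical lemmas}

\paragraph{Regularity.} The first lemma collects the smoothing properties of the ReLU.

\begin{lemma}\label{lem:reg}
\begin{enumerate}
\item $\|u_g\|_{H^\beta(S)}\le C\|g\|_P$.
\item The function $\int_Sp(\theta)\sigma_\theta\,d\theta$ has $H^\beta$ norm at most $C\|p\|_{L_2(S)}$ on the unit ball.
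\item $\|\Phi_w-\Phi_{\tau}\|_P\le C\sqrt{\|w-\tau\|/\|w\|}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The operator on $L_2(S)$ with kernel $\sigma(\ip\theta{\theta'})$ has eigenvalues $O(k^{-\beta})$ on spherical harmonics of degree $k$ \cite[Appendix D]{bach}, so it maps $L_2$ boundedly into $H^\beta$. The smooth change of variable $x\mapsto\tilde x/\|\tilde x\|$ gives (1) and (2).

For (3), write $w=(w',b)$. The activations differ only where $|\ip w{\tilde x}|\le\sqrt2\|w-\tau\|$. This set has $P$-measure at most $C\|w-\tau\|/\|w\|$: it is a slab of that width if $\|w'\|\ge\|w\|/4$, and otherwise $|\ip w{\tilde x}|\ge\|w\|/2$ throughout the ball.
\end{proof}

\paragraph{Planar test functions.}
Let $d=2$, and write weights as $\omega=(\omega_1,\omega_2,\omega_3)$. Put $(a,b)=(\omega_2/\omega_1,\omega_3/\omega_1)$, and for compactly supported $U$ define $U^\uparrow(\omega):=|\omega_1|U(a,b)$. Fix a smooth even $\chi:\R\to[0,1]$ which equals $1$ on $[-1/2,1/2]$ and is supported in $[-2/3,2/3]$. Let $\Pi$ be the Fourier multiplier on $\R^2$ with symbol $\chi(\xi_1/\xi_2)$, with the convention $\hat U(\xi)=\int U(z)e^{-i\ip\xi z}dz$.

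\begin{lemma}\label{lem:visible}
For smooth $U$ supported in $[-1/8,1/8]^2$, there exists $g$ with $\|g\|_P\le C\|U\|_{C^5}$ and
\[
V(u_g-U^\uparrow)\le C\|\nabla(U-\Pi U)\|_{L_1}+C\|U\|_{L_2}.
\]
\end{lemma}
\begin{proof}
The distribution $\Gamma(y)=(2\pi)^{-2}\int|\xi|e^{i\xi y}d\xi$ is smooth away from $0$. Define
\[
F(y,x):=\frac1{(2\pi)^2}\int\hat U(x\xi,\xi)|\xi|e^{i\xi y}d\xi=\iint U(a',b')\Gamma(y-a'x-b')\,da'db',
\]
and let $g(x_1,x_2):=\pi\,\partial_1^2[\chi(x_1)\chi(x_2)F(-x_1,x_2)]$. This is supported in the open unit disc, and the first formula for $F$ gives the bound on its norm. Integration by parts and the substitution $(\xi_1,\xi_2)=(x\xi,\xi)$ give, respectively,
\[
u_g(\omega)=|\omega_1|\int\chi(ax+b)\chi(x)F(ax+b,x)\,dx,
\qquad
\Pi U(a,b)=\int\chi(x)F(ax+b,x)\,dx.
\]

Suppose $|a|\le1$. Both $u_g$ and $U^\uparrow$ vanish if $|b|>2$. Otherwise
\[
\frac{u_g-U^\uparrow}{|\omega_1|}=(\Pi U-U)-\int\big(1-\chi(ax+b)\big)\chi(x)F(ax+b,x)\,dx.
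\]
In the integral, $|ax+b|\ge1/2$ and $|a'x+b'|\le1/4$, so $\Gamma$ is evaluated away from $0$. The integral therefore has $C^1$ norm at most $C\|U\|_{L_1}\le C\|U\|_{L_2}$. Also $\|\Pi U-U\|_{L_2}\le\|U\|_{L_2}$, and $(a,b)$ has bounded density under the Gaussian. This region thus contributes at most the claimed amount to $V$.

Suppose $|a|>1$, and put $p=\omega_1/\omega_2$ and $q=\omega_3/\omega_2$. Substituting $y=ax+b$,
\[
u_g(\omega)=|\omega_2|\,p^2\iint U(a',b')\int\chi(y)\chi(py-q)\,\Gamma\big((1-a'p)y+a'q-b'\big)\,dy\,da'db'.
\]
Since $1-a'p\ge7/8$, the inner integral is $\Gamma$ applied to a test function which depends smoothly on $(p,q,a',b')$ and vanishes for $|q|>2$. Hence $\|\nabla u_g\|\le C\|U\|_{L_1}$ in this region, where $U^\uparrow=0$.
\end{proof}

\section{Deferred proofs from Section \ref{sec:noise}}

\begin{proof}[Proof of Lemma \ref{lem:multi}]
By a partition of unity, it suffices to treat $v$ supported in one chart. Regard $v$ as a function on $\R^d$ and drop the nodes outside the chart; the remaining coordinates $z_j$ have bounded density. Take a Littlewood--Paley decomposition $v=\sum_{k\ge0}\varphi_k*v_k$, where the $\varphi_k$ are even and
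\[
\|\varphi_k\|_p^p\le C_p2^{kd(p-1)},\qquad
\|v_k\|_1\le C2^{-kr}\|v\|_{W^{r,1}},\qquad
\|v_k\|_2\le C2^{-k\gamma}\|v\|_{H^\gamma}.
\]
The normalized sum equals $\sum_k\int v_kZ_k$, where $Z_k:=m^{-1/2}\sum_js_ja_j\varphi_k(\cdot-z_j)$. The function $\E Z_k^2$ has both supremum and integral at most $C2^{kd}$. For $p:=2+8\gamma$ and $2^k\le K$, integrating Rosenthal's inequality gives
\[
\E\|Z_k\|_p^p\le C2^{kdp/2}+Cm^{1-p/2}2^{kd(p-1)}\le C2^{kdp/2}.
\]
Set $\lambda_k:=2^{kd/2}(K/2^k)^{1/4}$ for $2^k\le K$, and $\lambda_k:=0$ otherwise. With $Y_k:=\|Z_k\one[|Z_k|>\lambda_k]\|_2$,
\[
\Big|\int v_kZ_k\Big|\le\lambda_k\|v_k\|_1+Y_k\|v_k\|_2.
\]
Since $d/2-r\ge1/2$, the first terms sum to at most $CK^{d/2-r}\|v\|_{W^{r,1}}$. Using $Y_k^2\le\lambda_k^{2-p}\|Z_k\|_p^p$ when $2^k\le K$ gives $\E Y_k\le C2^{kd/2}\min\{1,2^k/K\}^\gamma$ for all $k$. As $\gamma>d/2$, it follows that $\sum_k2^{-k\gamma}\E Y_k\le CK^{d/2-\gamma}$.
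\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:flow}]
Let $\|\mu\|_*$ be the least value of $\max|J|$ among flows with divergence $\mu$ on the inner cells. This is a norm. By Chernoff's bound, it is likely that each inner cell has at most $Cn$ nodes. Conditioned on such directions, the $\mu_Q$ are independent, symmetric, and subgaussian with variance proxy $Cn$. Their tails are thus at most a constant times those of $C\sqrt n\,\zeta_Q$, where $\zeta$ is a standard Gaussian vector. The comparison principle for symmetric variables with dominated tails \cite[Lemma 4.6]{lt} gives $\E\|\mu\|_*\le C\sqrt n\,\E\|\zeta\|_*$. By Markov's inequality, it suffices to show $\E\|\zeta\|_*\le C\lambda$.

For $d=1$, take $J$ to be the partial sums of $\zeta$. For $d\ge3$, take the discrete gradient of the convolution of $\zeta$ with the Green function of $\mathbb Z^d$. The gradient of the Green function is square summable, so the $O(K^d)$ relevant values of $J$ are Gaussians of bounded variance.

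For $d=2$, max-flow min-cut gives $\|\zeta\|_*=\max_A|\sum_{Q\in A}\zeta_Q|/|\partial A|$, where $A$ ranges over nonempty sets of inner cells and $\partial A$ is the edge boundary. Splitting into components shows that connected sets suffice. The maximum over connected sets has expectation at most $C(\ln K)^{3/4}$ by \cite[Proposition 2.2 and eq.~(11)]{dw}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:noise}]
Homogeneity gives $u(\theta)=\ip\theta{\nabla u(\theta)}$, so $\|u\|_{W^{1,1}(S)}\le CV(u)$. The case $d\ge3$ now follows from Lemma \ref{lem:multi} with $(r,\gamma,a_j)=(1,\beta,t_j)$ and Markov's inequality.

For $d=2$, let $u_Q$ be the average of $u\circ\theta$ on $Q$, which vanishes outside the inner cells. Summation by parts and Lemma \ref{lem:flow} give
\[
\frac1{\sqrt m}\Big|\sum_Qu_Q\mu_Q\Big|\le\frac{C(\ln K)^{3/4}}K\sum_{Q\sim Q'}|u_Q-u_{Q'}|\le C(\ln K)^{3/4}V(u).
\]
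The rest of $W(u)$ is $m^{-1/2}\sum_js_jt_j(u(\theta_j)-u_{Q_j})$, where $Q_j$ is the cell of node $j$. Since $H^\beta\subset C^1$, the summands are independent symmetric functionals on the Hilbert space $\cU$, with norms at most $Ct_j/K$. The normalized sum therefore has expected squared norm at most $C/K^2$.
\end{proof}

\section{Deferred proofs from Section \ref{sec:upper}}

\begin{proof}[Proof of Lemma \ref{lem:sample}]
Let $\Omega_1,\dots,\Omega_q$, with $q=\binom{d+1}2$, generate the rotations in the coordinate planes. Give each node an independent uniform type $i_j\in\{1,\dots,q\}$, and set
\[
\xi_j:=s_jt_j\one[t_j\le1],\qquad
\psi_i(\theta):=\frac{\sigma_{e^{\rho\Omega_i}\theta}-\sigma_\theta}\rho=\int_0^1\ip{\Omega_ie^{z\rho\Omega_i}\theta}{\Phi_{e^{z\rho\Omega_i}\theta}}\,dz.
\]
Rotating any subset of the nodes with $t_j\le1$ by their matrices $e^{\rho\Omega_{i_j}}$ is admissible. Thus $N_\tau-N_0$ can equal $F_y:=\frac Dm\sum_jy_j\xi_j\psi_{i_j}(\theta_j)$ for any $y\in\{0,1\}^m$.

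\emph{Relaxation.} Write $v_i(\theta):=\ip g{\psi_i(\theta)}_P$. Convex duality gives
\begin{equation}\label{eq:relax}
\min_{y\in[0,1]^m}\|F-F_y\|_P=\sup_{\|g\|_P\le1}\Big[\ip gF_P-\frac Dm\sum_j\big(\xi_jv_{i_j}(\theta_j)\big)_+\Big].
\end{equation}
Here $v_i=A_i\partial_iu_g$, where $\partial_iu(\theta):=\ip{\Omega_i\theta}{\nabla u(\theta)}$ and $A_iv(\theta):=\int_0^1v(e^{z\rho\Omega_i}\theta)dz$. In particular $\|v_i\|_{H^{\beta-1}}\le C$.

Fix $i$. For deterministic $v$, the variable $\one[i_j=i](\xi_jv(\theta_j))_+$ has mean $2c_0\|v\|_1$ for a constant $c_0>0$, and is a $1$-Lipschitz function of $v(\theta_j)$. Symmetrize, and apply the contraction principle, which remains valid with an additive offset inside the supremum \cite[Lemma 5]{mz}. With suprema over $\|v\|_{H^{\beta-1}}\le1$,
\begin{align*}
\E\sup_v\Big[c_0\|v\|_1-\frac1m\sum_{j:i_j=i}(\xi_jv(\theta_j))_+\Big]
&\le\E\sup_v\Big[\frac2m\sum_js_jv(\theta_j)-c_0\|v\|_1\Big]\\
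&\le Cm^{-(d+1)/(2d)}.
\end{align*}
The last step is Lemma \ref{lem:multi} with $r=0$, $\gamma=\beta-1$, and $K$ a small multiple of $m^{1/d}$.

On spherical harmonics of degree $k$, the operator $I-A_i$ has norm at most $\min\{2,\rho k\}$. Since $d\ge\beta-1$, this gives $\|(I-A_i)^dv\|_2\le C\rho^{\beta-1}\|v\|_{H^{\beta-1}}$. Moreover $I-(I-A_i)^d$ is $A_i$ times a polynomial in the $L_1$ contraction $A_i$. Hence $\|\partial_iu_g\|_1\le C\|v_i\|_1+C\rho^{\beta-1}$. As $u_g$ vanishes on a fixed cap, the Poincar\'e inequality gives $V(u_g)\le C\sum_i\|\partial_iu_g\|_1$. Altogether, it is likely that all $\|g\|_P\le1$ satisfy
\[
\frac1m\sum_j\big(\xi_jv_{i_j}(\theta_j)\big)_+\ge cV(u_g)-C(m^{-1/d}+\rho)^{(d+1)/2},
\]
which bounds \eqref{eq:relax} as required.

\emph{Rounding.} Start from a minimizer $y$, ignoring coordinates with $\xi_j=0$. While $k>q$ coordinates are fractional, two of them, $j$ and $l$, have the same type and $\|\theta_j-\theta_l\|\le Ck^{-1/d}$. Within $[0,1]^2$, consider the segment on which $\xi_jy_j+\xi_ly_l$ keeps its current value. Move $(y_j,y_l)$ to a random endpoint of this segment, preserving its mean. This lowers $k$, and by Lemma \ref{lem:reg}(3) changes $F_y$ by a martingale increment of norm at most $CDk^{-1/(2d)}/m$. The total change has root mean square at most
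\[
\frac{CD}m\Big(\sum_{k\le m}k^{-1/d}\Big)^{1/2}\le CDm^{-(d+1)/(2d)},
\]
so some outcome achieves this bound. Rounding the last $q$ coordinates costs $CD/m$.

For $\lin_\tau$, use the moves $w_j\mapsto w_j+\rho\Omega_{i_j}w_j$. The proof is unchanged, with $\psi_i(\theta)=\ip{\Omega_i\theta}{\Phi_\theta}$ and $A_i=I$.
\end{proof}

\section{Deferred proofs from Section \ref{sec:lower}}

\begin{proof}[Proof of Lemma \ref{lem:high}]
Let $\Delta$ be the finite difference of order $d+2$ with step $h$ in the first coordinate. View it as a bounded operator from $L_2(P)$ into $L_2$ of the ball of radius $1/2$, whose norm and inner product are used below. Put $Y_j:=\Delta\sigma_{w_j}$.

On each line in the first coordinate direction, $\sigma_w$ and $\Phi_w$ are piecewise affine with at most one break. Their differences vanish outside an interval of length $Ch$, so
\[
\|\Delta\Phi_w\|\le Ch^{1/2},\qquad\|Y_j\|\le Ct_jh^{3/2},\qquad\E\|Y_j\|^2\ge ch^3.
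\]
The last bound follows by scaling, using weights near $(1,0,\dots,0)$. By Lemma \ref{lem:reg}(2), the map $p\mapsto\Delta\int p(\theta)\sigma_\theta d\theta$ has norm at most $Ch^\beta$. Taking adjoints,
\begin{equation}\label{eq:cov}
\E\ip{Y_j}y^2\le Ch^{d+3}\|y\|^2\quad\text{for every fixed }y.
\end{equation}
The variance of $\|\Delta N_0\|^2$ is at most $\E\|Y_1\|^4/m+2\E\ip{Y_1}{Y_2}^2\le Ch^{6+d}$. It is therefore likely that $ch^3\le\|\Delta N_0\|^2\le Ch^3$.

Define $u(w):=\ip{\Delta N_0}{\Delta\sigma_w}$ and $M_u(w):=\sup_{w'\ne w}|u(w')-u(w)|/\|w'-w\|$. By Cauchy--Schwarz,
\begin{equation}\label{eq:test}
\ip{\Delta N_0}{\Delta(N_\tau-f)}\ge\|\Delta N_0\|^2-B\,V(u)-D\Big(\frac1m\sum_jM_u(w_j)^2\Big)^{1/2}.
\end{equation}
This also holds for $\lin_\tau$, since $\|\nabla u\|\le M_u$.

Let $p:=2d+4$. For fixed $w$, a coordinate of $\nabla u(w)$ has the form $m^{-1/2}\sum_js_jX_j$, where $|X_j|\le Ct_jh^2$ and, by \eqref{eq:cov}, $\E X_j^2\le Ch^{d+4}$. Since $X_j/t_j$ is independent of $t_j$, also $\E|X_j|^p\le Ch^{2p+d}$. Rosenthal's inequality and $mh^d\ge1$ give
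\begin{equation}\label{eq:grad}
(\E\|\nabla u(w)\|^p)^{1/p}\le Ch^{d/2+2}.
\end{equation}

Next, every positively homogeneous Lipschitz $v$ satisfies $\E_wM_v(w)^p\le C\E_w\|\nabla v(w)\|^p$. Indeed, Morrey's inequality in $\R^{d+1}$ bounds $M_v^{d+2}$ by a constant times the maximal function of $\|\nabla v\|^{d+2}$. By homogeneity it suffices to integrate over $1\le\|w\|\le2$. Balls of radius at most $1$ are handled by the maximal theorem in $L_2$, and averages over larger balls are at most $C\E_w\|\nabla v(w)\|^{d+2}$.

Apply this to $u$ with the term of node $j$ removed, which is independent of $w_j$ and still satisfies \eqref{eq:grad}. The removed term has Lipschitz constant at most $Ct_jh^2/\sqrt m\le Ct_jh^{d/2+2}$. Thus $\E M_u(w_j)^2\le Ch^{d+4}$. By Markov's inequality, it is likely that the right side of \eqref{eq:test} is at least $ch^3-C(B+D)h^{d/2+2}$. The left side is at most $Ch^{3/2}\|N_\tau-f\|_P$.
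\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:plane}]
Use the coordinates $(a,b)$ of Lemma \ref{lem:visible}, and abbreviate $W(U^\uparrow)$ to $W(U)$. Put $\alpha:=\kappa/\sqrt n$, where the small constant $\kappa$ is fixed at the end. Until then, constants do not depend on $\kappa$, and $n$ is large in terms of $\kappa$.

\emph{Splitting curves.} For $k=1,\dots,n$, divide $[0,1/16]$ into intervals of length $\ell_k:=16^{-k}$, said to have level $k$. Fix a smooth $\Lambda:\R\to[0,1]$, supported in $(0,1)$ and equal to $1$ on $[1/3,2/3]$. For an interval $I$, put $\Lambda_I(a):=|I|\Lambda((a-\min I)/|I|)$.

A \emph{state} $\nu$ of level $k$ is an interval $I$ of level $k$ together with $(e_1,\dots,e_{k-1})\in\{0,\pm1\}^{k-1}$. Its curve over $I$ is $\gamma_\nu:=\alpha\sum_{i<k}e_i\Lambda_{I_i}$, where $I_i\supset I$ has level $i$. Its ancestors are the states $(I_i;e_1,\dots,e_{i-1})$ for $i<k$. There are at most $48^n$ states. Call $\nu$ \emph{flat} if $|\gamma_\nu'|\le1/8$ on $I$.

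A \emph{policy} declares some flat states \emph{open}. It generates a random curve $\gamma$ level by level: on each interval, the next $e_k$ is a fresh uniform sign if the current state is open, and is $0$ otherwise. Let $p_\nu$ be the probability of visiting $\nu$, and discard states which no policy visits. All curves have slope at most $1/8+C\alpha\le1/4$ and height at most $\alpha/15$.

At a fixed $a$, the successive slopes form a martingale with increments at most $C\alpha$, so their second moments are at most $C\kappa^2$. Also $\gamma_\nu'$ varies by at most $C\alpha$ on $I$. For small $\kappa$, Chebyshev's inequality shows that the state visited at $a$ is flat with probability at least $1/2$. Integrating over $a$, every policy satisfies
\begin{equation}\label{eq:flat}
\sum_{\nu\text{ flat of level }k}p_\nu\ell_k\ge\frac1{32},
\qquad
\sum_{\nu\text{ of level }k}p_\nu\ell_k=\frac1{16}.
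\end{equation}

Let $\varphi$ be a nonnegative mollifier of radius $\alpha\ell_n/100\ge e^{-4n}$. To each policy associate
\[
U:=\varphi*\E_\gamma[\sigma'(b)-\sigma'(b-\gamma(a))].
\]
This is supported in $[-1/8,1/8]^2$, and satisfies $|U|\le1$, $\|U\|_{L_2}\le\sqrt\alpha$, and $\|U\|_{C^5}\le e^{Cn}$. The curves have bounded length, so $\|\nabla U\|_{L_1}\le C$. Telescoping over levels gives $U=\sum_{\nu\text{ open}}p_\nu\,\varphi*v_\nu$, where $v_\nu$ vanishes for $a\notin I$ and otherwise
\[
v_\nu:=\sigma'(b-\gamma_\nu)-\tfrac12\sigma'(b-\gamma_\nu-\alpha\Lambda_I)-\tfrac12\sigma'(b-\gamma_\nu+\alpha\Lambda_I).
\]

\emph{Some policy has a large gain.} For $\nu$ of level $k$, define the test region
\[
R_\nu:=\Big\{(a,b):a\text{ is in the middle fifth of }I,\quad\frac13\le\frac{b-\gamma_\nu(a)}{\alpha\ell_k}\le\frac23\Big\}.
\]
Then $\varphi*v_\nu=1/2$ on $R_\nu$. If $\nu'$ descends from $\nu$, then over the middle third of $I$, the ratio in this definition is within $1/15$ of $\{0,\pm1\}$ on the support of $v_{\nu'}$. Hence $\varphi*v_{\nu'}=0$ on $R_\nu$, and in particular $R_{\nu'}\cap R_\nu=\emptyset$.

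Since $n\le c\ln m$, Chernoff's bound makes it likely that every $R_\nu$ contains at least $cm\alpha\ell_k^2$ nodes with $|\omega_1|\ge1$. It is also likely that $\sum_jt_j^2\le Cm$. Condition on such weights, leaving the signs $s_j$ random.

Consider the policy which opens a flat $\nu$ exactly when $W(\one_{R_\nu})>0$. Then $p_\nu$ depends only on signs in the test regions of the ancestors of $\nu$, where $\varphi*v_\nu$ vanishes. For flat $\nu$, independence and Khintchine's inequality give
\[
\E_s\big[p_\nu\one[\nu\text{ open}]\,W(\varphi*v_\nu)\big]=\tfrac12\E_s[p_\nu]\;\E_s\big[W(\one_{R_\nu})_+\big]\ge c\sqrt\alpha\,\ell_k\,\E_s[p_\nu].
\]
Let $Z$ be the maximum of $W(U)$ over all policies. Summing and using \eqref{eq:flat} gives $\E_sZ\ge cn\sqrt\alpha$. Flipping $s_j$ changes $Z$ by at most $2t_j/\sqrt m$, so $\mathrm{Var}_s(Z)\le C$ by the Efron--Stein inequality. It is therefore likely that some policy has
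\begin{equation}\label{eq:gain}
W(U)\ge c\sqrt\kappa\,n^{3/4}.
\end{equation}

\emph{Little lies outside the cone.} The next claim is that every flat $\nu$ of level $k$ satisfies
\begin{equation}\label{eq:leak}
\|\nabla(v_\nu-\Pi v_\nu)\|_{L_1}\le C\alpha^2\ell_k.
\end{equation}
Since $\Pi$ commutes with translations and dilations, rescale so that $I=[0,1]$ and $\gamma_\nu(0)=0$; this accounts for the factor $\ell_k$. For $|e|\le\alpha$, the curve $\gamma_e:=\gamma_\nu+e\Lambda$ has slope at most $1/4$. Its derivatives of each higher order are uniformly bounded, by a geometric series over the earlier levels. Taylor's formula in $e$ gives, as distributions,
\[
v_\nu=-\frac12\int_{-\alpha}^\alpha(\alpha-|e|)\,\partial_b\big[\Lambda(a)^2\delta(b-\gamma_e(a))\big]\,de.
\]
The Fourier transform of $\nabla(\mathrm{Id}-\Pi)\partial_b[\Lambda^2\delta(b-\gamma_e)]$ is
\[
-\xi\,\xi_2\big(1-\chi(\xi_1/\xi_2)\big)\int\Lambda(a)^2\exp\big(-i(\xi_1a+\xi_2\gamma_e(a))\big)\,da.
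\]
The prefactor is homogeneous of degree two and smooth away from the origin, so its second derivatives are bounded. On its support $|\xi_1|\ge|\xi_2|/2$, whence $|\xi_1+\xi_2\gamma_e'|\ge c\|\xi\|$. Repeated integration by parts shows that the integral and its $\xi$-derivatives decay rapidly there. The product is thus bounded in $H^2(\R^2)$. By Plancherel and Cauchy--Schwarz, its inverse transform is bounded in $L_1$. Integrating over $e$ proves \eqref{eq:leak}.

\emph{Conclusion.} Take $U$ as in \eqref{eq:gain}. By \eqref{eq:flat} and \eqref{eq:leak}, $\|\nabla(U-\Pi U)\|_{L_1}\le Cn\alpha^2=C\kappa^2$. Lemma \ref{lem:visible} gives $g$ with $\|g\|_P\le e^{Cn}$ and
\[
V(u_g-U^\uparrow)\le C(\kappa^2+\sqrt\alpha)\le C\kappa^2.
\]
In particular $V(u_g)\le C$. The function $u_g-U^\uparrow$ lies in $\cU$ and has $H^\beta$ norm at most $e^{Cn}$. Lemma \ref{lem:noise} with $K=\lceil e^{Cn}\rceil$ now gives
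\[
W(u_g)\ge(c\sqrt\kappa-C\kappa^2)n^{3/4}-C.
\]
Fixing $\kappa$ small completes the proof.
\end{proof}

\section{Deferred proofs from Section \ref{sec:exact}}

\begin{proof}[Proof of Lemma \ref{lem:obstruct}]
Put $T:=L^{1/(d+2)}$, $k:=\lfloor c_1T^d\rfloor$, $n:=c_2n_d$, and $\rho:=(n/m)^{1/d}$, where first $c_1\le1/4$ and then $c_2$ are chosen small.

\emph{A crowded cap.} Pack at least $cm/n$ disjoint caps of radius $\rho$ into the band of $S$ whose last coordinate lies in $[-1/4,1/4]$. Within each, fix $k$ subcaps of radius $\rho/T$ at mutual distances at least $5\rho/T$. Call a cap \emph{crowded} if each subcap contains the direction of a node with norm in $[T,T+1]$.

With probability $1-o(1)$, the nodes contain a Poisson sample of mean size $m/2$. In that sample, a subcap receives on average at least $cnT^{-d}e^{-(T+1)^2/2}\ge e^{-T^2}$ such nodes. Caps are thus independently crowded with probability at least $e^{-2kT^2}\ge m^{-1/2}$, and it is likely that one is crowded.

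For a cap with center $\theta$, call a node \emph{nearby} if $\operatorname{dist}(w_j,\R\theta)\le4\rho(1+t_j)$. Decomposing $w_j$ along $\theta$ and $\theta^\perp$ shows that this has probability at most $C\rho^d$. Since $n/L\to\infty$, it is likely that every cap has at most $Cn$ nearby nodes.

Reveal all directions and signs, and which norms lie in $[T,T+1]$. Select a crowded cap and one such node from each subcap, and then reveal all other norms. The $k$ selected norms remain independent, with densities at most $CT$.

\emph{Too many equations.} Suppose $N_\tau=0$ on the ball and $\max_j\|\tau_j-w_j\|\le\rho$. A selected node $i$ turns by at most $2\rho/T$. Hence the $k$ lines $\R\tau_i$ are distinct, and each hyperplane $\ip{\tau_i}{\tilde x}=0$ meets the open ball. The jump of $\nabla N_\tau$ at a generic point of that hyperplane must vanish. Since $\sigma(z)-\sigma(-z)$ is linear, this says
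\[
\sum_{j:\ \tau_j\in\R\tau_i}s_j\|\tau_j\|=0.
\]
The direction of $\tau_i$ is within $3\rho$ of $\theta$, so every node in this sum is nearby. There are therefore disjoint sets $A_i$ of unselected nearby nodes with
\[
\Big|s_it_i+\sum_{j\in A_i}s_jt_j\Big|\le Cn\rho\quad\text{for every selected }i.
\]
By a union bound over the choices of these sets, this has conditional probability at most
\[
(k+1)^{Cn}(CTn\rho)^k\le\exp\Big(Cc_2T^dL-\frac{kL}{2d}\Big),
\]
which tends to zero when $c_2$ is small compared with $c_1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:subset}]
Split the values into two pools of size $q$. Put $M:=m^3$ and $I:=\{0,\dots,M-1\}$. To a value $x$ associate the step $X=\lfloor Mx\rfloor$ in the first pool, and $X=\lfloor-Mx\rfloor$ in the second. Steps are uniform modulo $2M$. By Hoeffding's inequality and a union bound, with probability at least $1-m^{-2}$ each pool has the following properties.
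\begin{enumerate}
\item Each of $[-1,-1/2]$ and $[1/2,1]$ contains at least $q/5$ values.
\item Each $a\in I$ has at least $0.45q$ indices $i$ with $a+X_i\in I$.
\item Every nontrivial character of $\mathbb Z/2M\mathbb Z$ has sum at most $C\sqrt{qL}$ in modulus over the steps.
\end{enumerate}
By (3) and Parseval's identity, all $A,A'\subseteq I$ satisfy
\begin{equation}\label{eq:mix}
\#\{(a,i):a\in A,\ a+X_i\in A'\}\le\frac{q|A||A'|}{2M}+C\sqrt{qL|A||A'|}.
\end{equation}

Fix the deletions and $y$. By (1), subtracting at most $2|y|\le q/100$ values reduces to the case $|y|\le1/2$; delete these too. Choose $a_1,a_2\in I$ with $|(a_2-a_1)/M-y|\le1/M$.

Let $A_l\subseteq I$ consist of the points reachable from $a_1$ using at most $l$ distinct remaining steps of the first pool. For $l\le q/50$, each $a\in A_l$ has at least $0.4q$ steps which stay in $I$, have not been deleted, and are absent from one fixed representation of $a$. These lead into $A_{l+1}$. If $|A_{l+1}|\le M/2$, then \eqref{eq:mix} gives
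\[
|A_{l+1}|\ge c(q/L)|A_l|\ge cL^{1/4}|A_l|.
\]
Hence $|A_l|>M/2$ for some $l\le CL/\ln L$. The same holds starting from $a_2$ with the second pool, so the two sets intersect. The values used to reach a common point sum to within $CL/M\le m^{-2}$ of $y$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:erase}]
Use the grid of Lemma \ref{lem:flow} with $K:=\lfloor(m/(C_1n_d))^{1/d}\rfloor$, so that $n=m/K^d\in[C_1n_d,2C_1n_d]$. Here $C_1$ is large, and the constants below do not depend on it. Put $T:=L^{1/(d+2)}$ if $d\ge2$, and $T:=L$ if $d=1$. Each assertion below about a single inner cell fails with probability $O(m^{-2})$, so it is likely that all hold in every inner cell.

\emph{Grouping the nodes.} A cell has between $cn$ and $Cn$ nodes, whose squared norms sum to at most $Cn$. The expected number with norm above $T$ is at most $Cne^{-T^2/4}\le e^{-T^2/8}$. The probability of more than $16T^d$ such nodes is thus at most $e^{-2T^{d+2}}\le m^{-2}$. Their directions, together with a net of the cell of mesh $1/(KT)$, form a set of $k\le CT^d$ \emph{anchors}.

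Assign each node of norm above $3$ to its nearest anchor. Rotating it there moves it by at most $C/K$. Assign all other nodes to a \emph{home} group at the center of the cell. Let $y_a$ be the sum of $s_jt_j$ at anchor $a$. The assignment ignores signs, so Hoeffding's inequality and a union bound over $2^k$ sign patterns give
\[
\sum_a|y_a|\le C\sqrt{n(k+L)}.
\]

\emph{A shared pool.} Pair the nodes of the cell in index order, and call $s_it_i+s_jt_j$ the value of the pair $(i,j)$. Restricted to the event $t_i,t_j\le3$, the value has a density bounded below on $[-1,1]$. Rejection sampling therefore yields $2q$ disjoint pairs of home nodes, where $q=\lfloor cn\rfloor\ge L^{5/4}$, whose values are independent and uniform on $[-1,1]$. Lemma \ref{lem:subset} applies to these values.

\emph{Balancing.} For each anchor $a$, reassign to it unused pairs with total value within $m^{-2}$ of $-y_a$. Next take $J$ from Lemma \ref{lem:flow}. For each two adjacent cells, at least one of them inner, choose an inner one $Q$ and call the other $Q'$. Reassign unused pairs of $Q$, with total value within $m^{-2}$ of $J(Q,Q')$, to the center of $Q'$. The number of pairs requested from one cell is at most
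\[
C\sqrt{n(k+L)}+C\lambda\sqrt n+CkL/\ln L\le q/100,
\]
by the definition of $n_d$, once $C_1$ is large. Lemma \ref{lem:subset} thus meets all requests in turn.

Rotate each node to its final assigned direction, preserving its norm. Reassigned nodes have norm at most $3$, so every node moves at most $C/K$. By the divergence condition on $J$, every anchor group and home group of an inner cell now has signed total at most $(k+2d)m^{-2}\le1/m$ in absolute value. Shrinking the nodes of the dominant sign by this total amount makes it exactly zero. All remaining nodes lie outside the inner cells and are dead. Hence $N_\tau=0$ on the ball, with movement at most $C/K+1/m=O(r_d)$.
\end{proof}

\end{document}
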